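\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Adv}{\mathrm{Adv}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\spn}{span}

\title{General Channel Simulation Is Efficient\\ If and Only If One-Way Functions Do Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

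\begin{document}

\maketitle

\begin{abstract}
Every channel can be simulated exactly with $I+\log(I+1)+O(1)$ bits, where $I$ is the mutual information, but the known general algorithms take time exponential in $I$.
We determine when this can be avoided.
The bound is attainable in polynomial time for all efficiently samplable sources and channels if and only if infinitely-often one-way functions do not exist.
Our simulator is exact on every input, never computes a probability exactly, and uses a fixed number of shared bits.
If one-way functions do exist, efficient simulation of the binary-input Gaussian channel can require linearly many bits when the mutual information is $n^{\varepsilon}$.
We then consider the setting of relative entropy coding, in which densities are available as well as samples.
Under a standard assumption on bilinear groups, we construct a channel with an efficient sampler, an efficient density and a uniform output marginal for which every efficient exact simulator sends essentially the entire output.
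The bound holds at every polynomial blocklength, extends to approximate simulation, and rules out general polynomial-time compression of locally private mechanisms.
\end{abstract}

\section{Introduction}\label{sec:intro}
Channel simulation is the problem of communicating a random sample.
An encoder sees $X\sim P_X$, shares randomness with a decoder, and sends a message $M$ from which the decoder must produce $Y\sim P_{Y\mid X}(\cdot\mid X)$.
It serves as a replacement for quantization in learned compression and as a way to shorten the reports of privacy mechanisms \citep{flamich2026}.
Its communication cost is well understood.
At least $I(X;Y)$ bits are needed on average, and the strong functional representation lemma \citep{li2018} shows that
\begin{equation}\label{eq:sfrl}
\E[\ell(M)]\le I(X;Y)+\log(I(X;Y)+1)+O(1)
\end{equation}
is always achievable.

Much less is known about its computational cost.
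General constructions examine at least about $2^{I(X;Y)}$ shared samples.
\citet{rowan2026a} avoid this search for channels with small input alphabets, and scale their method to long blocks with polar codes.
They regard the general problem as difficult and recommend the study of restricted classes.
The evidence for this view in the channel simulation literature is of two kinds.
Sample complexity bounds apply to algorithms that scan a list of independent proposals, and structured codes escape them.
The complexity-theoretic bound of \citet{agustsson2020} applies to every algorithm, but uses a target that is hard even to \emph{sample}.
In applications the encoder can sample the channel with ease, and the difficulty lies in describing the sample.
Our first question is therefore the following: under what condition can every channel that is easy to sample also be simulated efficiently at the cost \eqref{eq:sfrl}?

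Applications often provide more than a sampler.
The density of the channel can be evaluated, the output marginal is a simple distribution, and many independent uses can be coded together.
Our second question is whether these advantages are enough for a fast general algorithm.
We answer both questions.
\begin{enumerate}
\item We show that \eqref{eq:sfrl} is achievable in polynomial time for every efficiently samplable source and channel if and only if infinitely-often one-way functions do not exist (Theorems~\ref{thm:upper} and~\ref{thm:prg}, Corollary~\ref{cor:iff}).
The main step converts an inverter, which may be biased and may fail, into a simulator that is exact on every input and has a fixed running time.
\item Under the symmetric external Diffie--Hellman (SXDH) assumption, we give a channel with all the advantages above whose efficient simulation costs $(1-o(1))H(Y)$ bits per use, although $I(X;Y)$ is an arbitrarily small power of $H(Y)$ (Theorem~\ref{thm:explicit}).
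The bound places no restriction on the structure of the code.
\item We deduce that, under the same assumption, the superpolynomial running time of general compressors for local differential privacy cannot be removed (Corollary~\ref{cor:ldp}).
\end{enumerate}

Logarithms and information measures are in base 2.
We write $\ell(M)$ for the length of $M$, $h_B$ for the binary entropy function, $\iota(x,y)=\log(P_{Y\mid X}(y\mid x)/P_Y(y))$ for the information density, and $a^+=\max\{a,0\}$.

\section{Background and Related Work}\label{sec:related}
\paragraph{General and Structured Simulators.}
The asymptotic cost of simulation was found by \citet{bennett2002}, and one-shot bounds with logarithmic redundancy by \citet{harsha2010} and \citet{li2018}.
The logarithmic term in \eqref{eq:sfrl} is necessary in general \citep{braverman2014,li2018}; see \citet{li2026} for the additive constant.
Fast algorithms are known for special families, including one-dimensional unimodal density ratios \citep{flamich2023}, binary outputs \citep{sriramu2024}, additive noise over finite fields \citep{zhao2025} and small input alphabets \citep{rowan2026a}.
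\citet{rowan2026b} simulate general memoryless channels approximately by combining importance sampling with polar codes.
Their sample count is exponential only in the information carried by a single use.
Theorem~\ref{thm:explicit} gives evidence that this remaining exponential is necessary.

\paragraph{Computational Lower Bounds.}
Algorithms that select from a sequence of independent proposals need exponentially many of them \citep{goc2024,flamich2026}.
\citet{agustsson2020} exclude a general polynomial-time simulator unless $\mathsf{RP}=\mathsf{NP}$, by a reduction from a hard sampling problem, and \citet{flamich2024} refine that result.
We know of no earlier bound that applies to arbitrary efficient codes when the channel can be sampled and evaluated and its output is uniform.

\paragraph{Compression and Cryptography.}
Lossless compression is the simulation of the identity channel.
The incompressibility of pseudorandom sources is an old observation, credited to Levin by \citet{goldberg1991}; see also \citet{wee2004} and \citet{trevisan2005}.
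Theorem~\ref{thm:prg} is its natural extension to noisy channels.
In the absence of one-way functions, one can approximately sample and count preimages \citep{il1989,il1990}, compress samplable sources \citep{hirahara2024}, and perform approximate correlated sampling \citep{bun2023}.
These are the closest precedents for Theorem~\ref{thm:upper}.
Our theorem treats arbitrary channels, has no error in the output distribution, and matches \eqref{eq:sfrl} with an absolute constant.
It uses isolation by hashing \citep{valiant1986}, in the spirit of uniform witness generation \citep{bellare2000}, together with a correction by repeated trials that is related to ensemble rejection sampling \citep{phan2025}.
The proof of Theorem~\ref{thm:explicit} combines the lossy-key method of \citet{peikert2008} with the double pairing argument behind linearly homomorphic signatures and proofs of subspace membership \citep{abe2010,libert2013,kiltz2015}.

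\section{One-Shot Channel Simulation from an Inverter}\label{sec:oneshot}
All objects in this section are families indexed by $n$, and all algorithms receive $1^n$.
Polynomial time means a worst-case bound, with fair coins as the only source of randomness.

\begin{definition}
An \emph{efficient pair} is a source $X=\src(\sigma_0)$ and a channel $Y=\ch(X,r)$, where $\src$ and $\ch$ are deterministic polynomial-time maps and $\sigma_0,r$ are independent uniform strings of polynomial length.
An \emph{efficient simulator} consists of a polynomial-time encoder and decoder that share uniform bits independent of $X$.
For each value of these bits, the messages form a prefix-free set.
The \emph{error} of the simulator is the total variation distance between its output law and $P_{Y\mid X}(\cdot\mid X)$, averaged over $X$.
It is \emph{exact} if the error is zero.
\end{definition}

A polynomial-time function is \emph{infinitely-often one-way} if, for every randomized polynomial-time algorithm and every polynomial $q$, there are infinitely many $n$ at which the algorithm inverts the image of a uniform input with probability at most $1/q(n)$.
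Throughout, ``one-way function'' has this meaning.
We use two classical results, due to \citet{yao1982} and \citet{hill1999} respectively.

\begin{fact}\label{fact}
\textup{(a)} If one-way functions do not exist, then for every polynomial-time function and every polynomial $q$, some randomized polynomial-time algorithm inverts the image of a uniform input with probability at least $1-1/q(n)$ for all large $n$.

\textup{(b)} If they exist, then for every rational $\varepsilon\in(0,1)$ there is a polynomial-time map $G\colon\{0,1\}^{\lceil n^\varepsilon\rceil}\to\{0,1\}^n$ such that the advantage of every randomized polynomial-time test in distinguishing its output from uniform has limit inferior zero.
\end{fact}

Given an inverter, one might try the following scheme.
\begin{enumerate}
\item Share a short description of an exponentially long codebook of samples from $P_Y$.
\item At the encoder, use the inverter to find coins $r$ such that $\ch(x,r)$ appears in the codebook.
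\item Send the address of that entry.
\end{enumerate}
This does not simulate the channel.
The inverter chooses which solution to return and may fail on an unknown set of instances.
Correcting its bias by ordinary rejection sampling would require exact output probabilities, which are $\#\mathsf{P}$-hard to compute for general samplers.
Our remedy is to let the encoder rehearse.
It plants a sample in a private codebook and observes whether the inverter finds it.
The success probability of this experiment turns out to be exactly the bias that must be removed.

\subsection{Planting a Sample in a Codebook}\label{sec:plant}
Write $\sigma=(\sigma_0,r)\in\{0,1\}^s$, and let $g_X$, $g_Y$ and $g_{XY}$ map $\sigma$ to $X$, $Y$ and $(X,Y)$.
By padding, we may assume that $s\ge n$ and that $Y$ has a fixed length of at most $s$ bits.
Put $s'=s+37$, let $J$ be the least power of two with $J\ge 64s'$, and set $\delta=1/J$.

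A \emph{codebook} is a pair $W=(A,b)$ with $A\in\F_2^{s\times s'}$ and $b\in\F_2^s$.
Its entry at address $m\in\F_2^{s'}$ is $g_Y(Am+b)$.
A uniform codebook is described by $w=ss'+s$ bits, and its entries are pairwise independent samples from $P_Y$.

To plant a given $y$, we need a seed that generates it and an estimate of its information density.
The following form of the results of \citet{il1989} and \citet{il1990} provides both.
We prove it in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Suppose that one-way functions do not exist.
Let $g$ be a polynomial-time map on $\{0,1\}^s$, and let $N(z)=|g^{-1}(z)|$.
There is a randomized polynomial-time algorithm $z\mapsto(\hat\jmath,\hat\sigma)$, with events $\mathcal E_z$ on its coins, such that for all large $n$:
\begin{enumerate}
\item on $\mathcal E_z$, the integer $\hat\jmath$ satisfies $|\hat\jmath-\log N(z)|<4$, and $g(\hat\sigma)=z$;
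\item $\Pr[\mathcal E_z,\ \hat\sigma=\sigma]\le 2^{13}/N(z)$ for every $\sigma$ and every $z$ in the range of $g$;
\item $\Pr[\mathcal E_{g(\sigma)}]\ge1-\delta$ when $\sigma$ is uniform.
\end{enumerate}
\end{lemma}

For an input $x$, the \emph{planting procedure} is as follows.
\begin{enumerate}
\item Draw $r$ and compute $y=\ch(x,r)$.
\item Run the algorithms of Lemma~\ref{lem:count} for $g_{XY}$, $g_X$ and $g_Y$ on $(x,y)$, $x$ and $y$.
Call the three estimates $\hat\jmath_{XY},\hat\jmath_X,\hat\jmath_Y$, and let $\hat\sigma$ be the seed returned for $y$.
Let $k$ be $s+\hat\jmath_{XY}-\hat\jmath_X-\hat\jmath_Y+25$, clipped to $[0,s']$.
\item Draw $s'$ uniform bits and set all but the first $k$ to zero, obtaining an address $m$.
\item Draw $A$ uniformly and set $b=\hat\sigma+Am$.
\end{enumerate}
Let $\rho\in\{0,1\}^t$ collect all the coins of this procedure, including $r$.
Steps 3 and 4 ensure that $t\ge w$.
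Define $W_x(\rho)=(A,b)$ if $g_Y(\hat\sigma)=y$, and $W_x(\rho)=\bot$ otherwise.
Whenever $W_x(\rho)$ is a codebook, it contains $y$ at an address that takes $k$ bits to write down.

\subsection{Removing the Bias of the Inverter}\label{sec:bias}
The encoder would like to find coins $\rho$ for which $W_x(\rho)$ equals the shared codebook.
To single out one solution, we add a uniform binary matrix $H$ with $t-w+5$ rows and $t$ columns, and consider the polynomial-time function
\begin{equation}\label{eq:phi}
\Phi(\sigma_0,\rho,H)=\bigl(x,\,H,\,W_x(\rho),\,H\rho\bigr),\qquad x=\src(\sigma_0).
\end{equation}
Take an inverter for $\Phi$ with failure probability at most $\delta$, and let $\Inv$ return the $\rho$-part of its answer.

A \emph{rehearsal} of $(x,r)$ draws $H$ and the coins of $\rho$ other than $r$.
It succeeds if $W_x(\rho)\ne\bot$ and $\Inv(x,H,W_x(\rho),H\rho)=\rho$.
We denote its success probability by $\alpha(x,r)$.
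The encoder cannot compute this number, but can toss a coin with this bias.
The tosses are used through the probabilities
\begin{equation}\label{eq:theta}
\theta(N)=\frac1J\Bigl\lfloor\frac{J^2}{2N}\Bigr\rfloor\quad\text{for }N\ge J/2,\qquad
\theta(N)=0\quad\text{for }N<J/2,\qquad
\psi(N)=\frac{2N}{J}\,\theta(N),
\end{equation}
where $0\le N\le J$.
Both are dyadic numbers in $[0,1]$, and $\psi(N)\ge1-2/J$ for $N\ge J/2$.

\begin{algorithm}[t]
\caption{Exact Channel Simulation from an Inverter}\label{alg}
\begin{algorithmic}\small
\State \textbf{Shared:} independent uniform codebooks $W_j=(A_j,b_j)$ for $j=1,\dots,J$.
\Function{Encode}{$x$}
  \State Draw $r_0$ uniformly. Let $N_0$ count the successes in $J$ rehearsals of $(x,r_0)$.
  \State With probability $1-\psi(N_0)$, \Return $(\texttt{raw},\ch(x,r_0))$.
  \For{$j=1,\dots,J$}
    \State Draw $H$ and $z\in\F_2^{t-w+5}$ uniformly, and set $\rho\gets\Inv(x,H,W_j,z)$.
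    \If{$W_x(\rho)=W_j$ and $H\rho=z$}
      \State Obtain $r$, $k$ and $m$ by running the planting procedure with coins $\rho$.
      \State Let $N$ be one plus the number of successes in $J-1$ rehearsals of $(x,r)$.
      \State With probability $\theta(N)$, \Return $(\texttt{coded},j,k,m)$.
    \EndIf
  \EndFor
  \State \Return $(\texttt{raw},\ch(x,r_0))$.
\EndFunction
\Function{Decode}{$M$}
  \State \Return $y$ if $M=(\texttt{raw},y)$, and $g_Y(A_jm+b_j)$ if $M=(\texttt{coded},j,k,m)$.
\EndFunction
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the scheme.
The private sample $r_0$ has two roles.
It accounts for the outputs that the inverter cannot find, and it provides a correctly distributed fallback when the loop ends without success.
As a result, exactness does not depend on the quality of any subroutine.
The proof is in Appendix~\ref{app:exact}.

\begin{proposition}\label{prop:exact}
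For every input $x$, the output of Algorithm~\ref{alg} has law exactly $P_{Y\mid X}(\cdot\mid x)$.
This holds whichever terminating algorithms are used in place of $\Inv$ and those of Lemma~\ref{lem:count}.
\end{proposition}

The subroutines affect only the length of the message.
When they perform as promised, raw messages are rare and $k$ exceeds $\iota(X,Y)^+$ by at most a constant.
Appendix~\ref{app:upper} specifies the binary encoding and proves the following polynomial-time form of \eqref{eq:sfrl}.

\begin{theorem}\label{thm:upper}
If one-way functions do not exist, then every efficient pair has an exact efficient simulator such that, for all large $n$,
\[
\E[\ell(M)]\le I(X;Y)+\log(I(X;Y)+1)+124.
\]
\end{theorem}

\subsection{The Converse and the Characterization}\label{sec:converse}
If one-way functions exist, simulation can be hard for the most familiar channels.
The next result is proved in Appendix~\ref{app:prg}.

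\begin{theorem}\label{thm:prg}
Suppose that one-way functions exist.
For every rational $\varepsilon\in(0,1)$ there is an efficiently samplable source on $\{0,1\}^n$ with $H(X)\le\lceil n^\varepsilon\rceil$ and the following property.
If an efficient simulator for $n$ uses of the binary symmetric channel with crossover probability $q<1/2$ has error at most $\eta<1$ on this source, then
\[
\limsup_{n\to\infty}\ \E[\ell(M)]/n\ge(1-\eta)(1-h_B(q)).
\]
\end{theorem}

A linear lower bound follows for the binary-input Gaussian channel too, since the signs of its outputs form a binary symmetric channel.
Combining the two theorems gives our main result.

\begin{corollary}\label{cor:iff}
The following statements are equivalent.
\begin{enumerate}
\item[\textup{(i)}] One-way functions do not exist.
\item[\textup{(ii)}] Every efficient pair has an exact efficient simulator that satisfies \eqref{eq:sfrl}.
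\item[\textup{(iii)}] For every efficiently samplable source on $\{0,1\}^n$ with entropy at most $\lceil\sqrt n\rceil$, the binary symmetric channel with crossover probability $1/4$ has an efficient simulator with error at most $1/2$ and expected length $o(n)$.
\end{enumerate}
\end{corollary}

Indeed, (i) implies (ii) by Theorem~\ref{thm:upper}, (ii) implies (iii) because $I(X;Y)\le H(X)$, and (iii) implies (i) by Theorem~\ref{thm:prg}.
Thus the ability to simulate one channel crudely on all such sources already yields exact simulation, at the cost \eqref{eq:sfrl}, for every efficient pair.

\section{Hardness with Explicit Densities and Long Blocks}\label{sec:explicit}
In Theorem~\ref{thm:prg}, the output marginal has structure that efficient algorithms cannot see.
One could hope that simulation becomes easy when $P_Y$ is uniform and $P_{Y\mid X}$ can be evaluated.
For the identity channel this is trivially so, and the incompressibility of sources therefore says nothing about this case.
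We now show that it is hard as well.

\subsection{The Hyperplane Channel}
For each value of a security parameter $\lambda$, fix public groups $\G_1,\G_2,\G_T$ of prime order $p\in[2^\lambda,2^{\lambda+1})$, with a nondegenerate bilinear map $e\colon\G_1\times\G_2\to\G_T$.
Group operations, membership, equality and $e$ are computable in time polynomial in $\lambda$.
We write the groups additively, let $[a]_i$ denote $a\in\F_p$ times a fixed generator of $\G_i$, and extend this notation entrywise to vectors and matrices.
Given $[y]_1$ and $[v]_2$, the pairing decides whether $\langle y,v\rangle=0$.

Let $\Adv(T)$ be the largest advantage with which an algorithm of running time $T$ distinguishes $([\alpha]_i,[\beta]_i,[\alpha\beta]_i)$ from $([\alpha]_i,[\beta]_i,[\gamma]_i)$, for $i=1$ or $2$ and uniform $\alpha,\beta,\gamma\in\F_p$.
The \emph{SXDH assumption} states that $\Adv(T)=\lambda^{-\omega(1)}$ whenever $T$ is polynomial in $\lambda$.

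\begin{definition}
Fix $d\ge2$.
Draw $v$ uniformly from $\F_p^d\setminus\{0\}$, a matrix $B$ whose $d-1$ columns form a uniformly random basis of $v^\perp$, and an independent uniform $c\in\F_p^d$.
The \emph{hyperplane channel} has input and output
\[
X=([v]_2,[B]_1,[c]_1),\qquad Y=[c+Br]_1,\qquad r\text{ uniform in }\F_p^{d-1}.
\]
\end{definition}

The encoder samples $Y$ by group operations and evaluates its probability by pairings:
\begin{equation}\label{eq:density}
P_{Y\mid X}([y]_1\mid X)=p^{-(d-1)}\,\1\{\langle y-c,v\rangle=0\}.
\end{equation}
Because $c$ is uniform, $P_Y$ is uniform on $\G_1^d$.
The density ratio takes only the values $0$ and $p$, so
\[
I(X;Y)=\log p,\qquad H(Y)=d\log p.
\]
Rejection sampling simulates this channel with $\log p+O(1)$ bits after $p=2^{I(X;Y)}$ proposals on average.

\subsection{A Lower Bound for Arbitrary Codes}
Consider $n$ independent uses of the channel.
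Call an output coordinate \emph{supported} if it has positive probability under \eqref{eq:density} for the corresponding input.
If each coordinate of a simulator has error at most $\eta$, then the expected number of supported coordinates is at least $(1-\eta)n$.
This weak consequence of correctness is all that we require.

\begin{theorem}\label{thm:explicit}
Let an encoder and decoder for $n$ uses of the hyperplane channel have total running time $T$ and produce at least $(1-\eta)n$ supported coordinates in expectation.
Then
\begin{equation}\label{eq:explicit}
\E[\ell(M)]\ge(1-\eta)\,n(d-1)\lambda-n-2-n^2d(d+4)\lambda\Bigl(\Adv(T')+\frac1p\Bigr),
\end{equation}
where $T'=T+\mathrm{poly}(n,d,\lambda)$.
In particular, under SXDH, if $n$, $d$ and $T$ are polynomial in $\lambda$, then $\E[\ell(M)]/n\ge(1-\eta)(d-1)\lambda-4$ for all large $\lambda$.
\end{theorem}

The proof, in Appendix~\ref{app:explicit}, has two steps.
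First, the encoder cannot tell whether $B$ has been replaced by a matrix of rank one.
Second, after this replacement, the only points of the hyperplane that it can find lie on a single random line.
A codebook must be very large to meet such a line.

With $d=\lambda^a$ for a constant $a$, exact efficient simulation costs $(1-o(1))H(Y)$ bits per use, while $I(X;Y)=O(H(Y)^{1/(a+1)})$.
Coding over long blocks does not reduce this gap.
Under the exponential form of SXDH, namely $\Adv(2^{\zeta\lambda})\le2^{-\zeta\lambda}$ for some $\zeta>0$, the same conclusion holds up to running time $2^{\Omega(I(X;Y))}$.
Rejection sampling is then optimal for this channel up to the constant in the exponent.

\section{Consequences for Compression and Privacy}\label{sec:applications}
\paragraph{Memoryless Channels.}
Fix a finite source and channel with dyadic probabilities and mutual information $I$.
Their $n$-fold product is an efficient pair.
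If one-way functions do not exist, Theorem~\ref{thm:upper} therefore gives exact simulation in polynomial time with $nI+\log n+O(1)$ bits.
Consequently, a proof that efficient simulators need superlogarithmic redundancy on any one such pair would establish the existence of one-way functions.

\paragraph{Local Differential Privacy.}
A mechanism is $\varepsilon$-locally private if changing its input changes the probability of any output by a factor of at most $e^\varepsilon$.
General compressors for such mechanisms produce short reports, but can take time exponential in $\varepsilon$ \citep{feldman2021,liu2024}.
This limits their use on high-dimensional data \citep{flamich2026dp}.
The obstacle persists even when the compressor is not required to keep its message private.

\begin{corollary}\label{cor:ldp}
Assume SXDH.
For every polynomial $d=d(\lambda)\ge2$, there is an $\varepsilon$-locally private mechanism with $\varepsilon=2\ln p$, an efficient sampler and efficiently computable probabilities, for which every efficient simulator with error at most $1/2$ on each input sends $\Omega(d\varepsilon)$ bits in expectation on some input.
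\end{corollary}

To see this, use the hyperplane channel with probability $1-1/p$, and otherwise output a uniform element of $\G_1^d$.
The probabilities of an output under two inputs differ by a factor of at most $p^2-p+1\le e^\varepsilon$.
A simulator with error at most $1/2$ produces a supported output with probability at least $1/2-1/p$, so Theorem~\ref{thm:explicit} applies.
Without a time limit, $O(\varepsilon)$ bits suffice by rejection sampling.

\section{Conclusion}
One-way functions are precisely the obstruction to a polynomial-time strong functional representation lemma for samplable sources and channels.
Under SXDH, explicit densities, a uniform marginal and long blocks do not remove the difficulty.
Since both assumptions are widely believed, scalable simulators should be expected to need further structure in the channel.
Two questions remain open here.
We do not give an unconditional polynomial-time simulator with logarithmic redundancy for fixed memoryless pairs.
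We also do not know whether Theorem~\ref{thm:explicit} can be based on one-way functions alone.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
Consider the function
\[
(\sigma,j,H)\mapsto(g(\sigma),j,H,H_j\sigma),
\]
where $0\le j\le s+3$, $H\in\F_2^{(s+3)\times s}$, and $H_j$ consists of the first $j$ rows of $H$.
We generate $j$ from uniform bits so that each value has probability at least $1/(2(s+4))$.
By Fact~\ref{fact}(a), there is an inverter with failure probability at most $\delta/(32(s+4))$.
Let $f(z,j)$ be its failure probability given $g(\sigma)=z$ and $j$.
Call $z$ \emph{good} if $f(z,j)\le1/8$ for every $j$.
By Markov's inequality and a union bound, $g(\sigma)$ is good with probability at least $1-\delta/2$.

A \emph{probe} at level $j$ draws $H$ and $u\in\F_2^j$ uniformly and runs the inverter on $(z,j,H,u)$.
It succeeds if the answer is a preimage, which can be checked.
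Let $\pi_j$ be its success probability.
A particular seed $\sigma$ is returned successfully only if $H_j\sigma=u$, which has probability $2^{-j}$.
Hence $\pi_j\le N(z)2^{-j}$.

For a lower bound, suppose that $z$ is good and $\mu=N(z)2^{-j}\ge16$.
Let $K$ be the number of seeds $\sigma\in g^{-1}(z)$ with $H_j\sigma=u$.
It is a sum of pairwise independent indicators with total mean $\mu$, so $\Pr[K<\mu/2]\le4/\mu\le1/4$.
In the experiment defining $f(z,j)$, the pair $(H,u)$ has density $K/\mu$ with respect to the uniform law.
It follows that
\[
1-\pi_j\le\Pr[K<\mu/2]+2f(z,j)\le1/2.
\]
Also $\pi_0=1-f(z,0)\ge1/2$ for good $z$.

The algorithm estimates every $\pi_j$ by repeated probes.
Polynomially many suffice for all estimates to be accurate within $1/8$, except with probability $\delta/4$.
Let $\hat\jmath$ be the first level whose estimate is below $3/8$, or $s+3$ if there is none.
If $z$ is good and the estimates are accurate, the two bounds on $\pi_j$ give
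\[
\log N(z)-4<\hat\jmath\le\lceil\log N(z)\rceil+3<\log N(z)+4.
\]
The algorithm then makes $\lceil\log(4/\delta)\rceil$ fresh probes at level $j=(\hat\jmath-8)^+$.
It returns the seed from the first successful one as $\hat\sigma$, or an arbitrary seed if all fail.
At this level $\pi_j\ge1/2$ and $2^{-j}<2^{12}/N(z)$.
All the probes therefore fail with probability at most $\delta/4$.
A particular seed comes from the first successful probe with probability at most $2^{-j}/\pi_j\le2^{13}/N(z)$.

For good $z$, let $\mathcal E_z$ be the event that the estimates are accurate and one of the final probes succeeds.
For other $z$, let $\mathcal E_z$ be empty.
All three claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
Fix $x$, and let $U(r)$ be the uniform probability of $r$.
Define
\[
\beta(r)=\E\,\psi\bigl(\Bin(J,\alpha(x,r))\bigr),\qquad \bar\beta=\sum_rU(r)\beta(r).
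\]
Given $r_0$, the encoder enters the loop with probability $\beta(r_0)$.

Consider one iteration, and fix $H$ and the coins of $\Inv$.
Call $\rho$ \emph{recovered} if $W_x(\rho)\ne\bot$ and $\Inv(x,H,W_x(\rho),H\rho)=\rho$.
The iteration returns $\rho$ from $\Inv$ and passes the check if and only if $\rho$ is recovered and $(W_j,z)=(W_x(\rho),H\rho)$.
The pair $(W_j,z)$ consists of $t+5$ uniform bits.
Every recovered $\rho$ is therefore obtained with probability exactly
\begin{equation}\label{eq:hit}
2^{-t}/32,
\end{equation}
and no other $\rho$ is obtained.
Now sum over the coins of $\rho$ other than $r$, and average over $H$ and the coins of $\Inv$.
The iteration passes the check with a given $r$ with probability $U(r)\alpha(x,r)/32$.

For any $\alpha\in[0,1]$ and $1\le N\le J$,
\[
\alpha\Pr[\Bin(J-1,\alpha)=N-1]=\frac NJ\Pr[\Bin(J,\alpha)=N].
\]
Together with \eqref{eq:theta}, this shows that the iteration accepts $r$ with probability
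\begin{equation}\label{eq:accept}
\frac{U(r)}{32}\,\alpha(x,r)\,\E\,\theta\bigl(1+\Bin(J-1,\alpha(x,r))\bigr)=\frac{U(r)\beta(r)}{64}.
\end{equation}
The iterations are independent of each other and of $r_0$.
Each accepts with probability $\bar\beta/64$, and all $J$ reject with probability $\varphi=(1-\bar\beta/64)^J$.

If $\bar\beta=0$, the encoder always sends $\ch(x,r_0)$ and we are done.
Otherwise let $r^*$ be the accepted $r$ for a coded message, and $r_0$ for a raw message.
Adding the three ways in which the encoder can return gives
\[
\Pr[r^*=r]=U(r)(1-\beta(r))+\bar\beta(1-\varphi)\frac{U(r)\beta(r)}{\bar\beta}+U(r)\beta(r)\varphi=U(r).
\]
For a coded message, $W_x(\rho)=W_j$ implies $g_Y(A_jm+b_j)=g_Y(\hat\sigma)=\ch(x,r^*)$.
Thus the decoder always outputs $\ch(x,r^*)$, with $r^*$ uniform. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Algorithm~\ref{alg} makes $O(J^2)$ calls to polynomial-time subroutines and uses only dyadic probabilities with denominator at most $J^2$.
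It is therefore efficient, and it is exact by Proposition~\ref{prop:exact}.
Take $n$ large enough for the guarantees of Lemma~\ref{lem:count} and of the inverter for \eqref{eq:phi} to hold.
We keep the notation of Appendix~\ref{app:exact}.

\paragraph{The Planted Coins Are Usually Isolated.}
Fix $x$ and $r$, let $y=\ch(x,r)$ and $\iota=\iota(x,y)$, and draw the remaining coins of $\rho$.
Let $\mathcal E$ be the intersection of the three events supplied by Lemma~\ref{lem:count}.
Averaged over $X$ and $r$, it fails with probability at most $3\delta$.
With $N_{XY},N_X,N_Y$ denoting the preimage counts of the three maps,
\[
\iota=s+\log N_{XY}(x,y)-\log N_X(x)-\log N_Y(y)\le s.
\]
Hence, on $\mathcal E$, we have $W_x(\rho)\ne\bot$ and
\begin{equation}\label{eq:k}
\iota+13\le k\le\iota^++37.
\end{equation}

Let $\rho'$ be an independent uniform string of $t$ bits, and mark with primes the quantities that it generates on the same input $x$.
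Suppose that $\mathcal E$ holds and $W_x(\rho')=W_x(\rho)$.
Then $A'=A$ and $A(m+m')=\hat\sigma+\hat\sigma'$.
The matrices $A,A'$ are uniform and independent of $\mathcal E$, the addresses and the seeds.
The case $m\ne m'$ therefore has probability at most $2^{-ss'}2^{-s}=2^{-w}$.

In the case $m=m'$, we also have $\hat\sigma=\hat\sigma'$, and hence $y'=y$.
The event $y'=y$ has probability $P_{Y\mid X}(y\mid x)$.
Given $\rho'$, the event that $\mathcal E$ holds and $\hat\sigma=\hat\sigma'$ has probability at most $2^{13}/N_Y(y)$.
Given this as well, $m=m'$ has probability at most $2^{-\iota-13}$ by \eqref{eq:k}.
This case has probability at most
\[
2^{-ss'}\,P_{Y\mid X}(y\mid x)\,\frac{2^{13}}{N_Y(y)}\,2^{-\iota-13}
=2^{-ss'}\frac{P_Y(y)}{N_Y(y)}=2^{-w}.
\]
Consequently, the expected number of strings $\rho'$ with $W_x(\rho')=W_x(\rho)$, counted only on $\mathcal E$, is at most $2^{t-w+1}$.
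Each $\rho'\ne\rho$ satisfies $H\rho'=H\rho$ with probability $2^{-(t-w+5)}$.
A union bound gives
\begin{equation}\label{eq:isolate}
\Pr\bigl[\mathcal E\text{ and }(W_x(\rho'),H\rho')=(W_x(\rho),H\rho)\text{ for some }\rho'\ne\rho\bigr]\le\frac1{16}.
\end{equation}

\paragraph{Raw Messages Are Rare.}
Any preimage under $\Phi$ has the same $x$ and $H$.
A rehearsal thus succeeds whenever $\mathcal E$ holds, no collision as in \eqref{eq:isolate} occurs, and the inverter finds a preimage.
Let $f(x,r)$ be the probability that $\mathcal E$ fails or the inverter fails.
Then
\[
1-\alpha(x,r)\le\tfrac1{16}+f(x,r),\qquad \E f(X,r)\le4\delta.
\]
By Markov's inequality, $\Pr[\alpha(X,r_0)<3/4]\le 64\delta/3\le22/J$.
If $\alpha(x,r_0)\ge3/4$, Chebyshev's inequality gives $\Pr[N_0<J/2]\le4/J$.
If $N_0\ge J/2$, then $1-\psi(N_0)\le2/J$.
Finally, for each $x$ the probability of entering the loop and leaving it without acceptance is
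\[
\bar\beta(1-\bar\beta/64)^J\le\frac{64}{eJ}\le\frac{24}J.
\]
A raw message therefore has probability at most $52/J<1/s$.
Its body contributes at most one bit to the expected length.

\paragraph{Coded Messages Are Short.}
Let $\mathcal C$ be the event that the message is coded, and write $I=I(X;Y)$.
We send a flag bit, then $j$ in unary, then $k$ as described below, and then the first $k$ bits of $m$.
Inputs with $\bar\beta=0$ never produce a coded message.
For every other input, \eqref{eq:accept} gives $\E[j\1_{\mathcal C}\mid X=x]\le\bar\beta\cdot64/\bar\beta=64$.
By \eqref{eq:hit}, a particular $\rho$ is the accepted string with probability at most
\begin{equation}\label{eq:dominate}
\bar\beta\sum_{j\ge1}(1-\bar\beta/64)^{j-1}\,\frac{2^{-t}}{32}=2\cdot2^{-t}.
\end{equation}
For uniform $\rho$ and $X\sim P_X$, the upper bound in \eqref{eq:k} fails with probability at most $3\delta$.
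By \eqref{eq:dominate}, the probability that an accepted string violates it is at most $6\delta$.
Since $-u\log u\le(\log e)/e$ on $(0,1]$, we have $\E[\iota(X,Y)^+]\le I+(\log e)/e$.
Exactness now gives
\[
\E[k\1_{\mathcal C}]\le\E[\iota(X,Y)^+]+37+6\delta s'\le I+38.
\]
Let $\kappa$ be the mean of $k$ for uniform $\rho$ and $X\sim P_X$.
The same calculation gives $\kappa\le I+38$, and \eqref{eq:dominate} gives $\E[k\1_{\mathcal C}]\le2\kappa$.

It remains to encode $k$ without knowing $I$.
Using separate shared bits, both parties run the planting procedure $J$ times on independently generated source samples.
Let $\hat\kappa$ be the average of the resulting values of $k$, and put $L=\lceil\log(1+\hat\kappa)\rceil$.
The encoder sends $\lfloor k/2^L\rfloor$ in unary and the remainder in $L$ bits, which takes at most $L+1+k2^{-L}$ bits.
Jensen's inequality gives $\E L\le1+\log(1+\kappa)$.
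If $\kappa>0$, then $\operatorname{Var}(\hat\kappa)\le s'\kappa/J\le\kappa$, so
\[
\E[2^{-L}]\le\frac2\kappa+\Pr[\hat\kappa<\kappa/2]\le\frac6\kappa.
\]
As $L$ is independent of $k\1_{\mathcal C}$, we obtain $\E[k2^{-L}\1_{\mathcal C}]\le12$.
This also holds trivially when $\kappa=0$.
Adding the flag, the raw body, $j$, $k$ and $m$, in that order,
\[
\E[\ell(M)]\le1+1+64+\bigl(\log(I+39)+14\bigr)+(I+38)\le I+\log(I+1)+124. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:prg}}\label{app:prg}
Let $X$ be the output of the generator in Fact~\ref{fact}(b), and suppose that a simulator violates the conclusion.
Choose rationals $R>0$ and $q'\in(q,1/2)$ such that
\[
\limsup_{n\to\infty}\E[\ell(M)]/n<(1-\eta)R,\qquad R<1-h_B(q').
\]
On input $x\in\{0,1\}^n$, a test runs both parties, stopping them if they exceed their time bound.
It accepts if $\ell(M)\le Rn$ and the output is within Hamming distance $q'n$ of $x$.

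On the generator's output, the length condition fails with probability at most $1-\eta-\zeta$ for some $\zeta>0$ and all large $n$, by Markov's inequality.
The distance condition fails with probability at most $\eta+o(1)$.
The test therefore accepts with probability at least $\zeta-o(1)$.

For uniform $x$, fix all randomness available to the decoder.
There are at most $2^{Rn+1}$ sufficiently short messages, and the Hamming ball around each corresponding output contains at most $2^{nh_B(q')}$ inputs.
The acceptance probability is at most $2^{1+n(R+h_B(q')-1)}=o(1)$.
The test thus has constant advantage for all large $n$, contradicting Fact~\ref{fact}(b). \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
Write $\nu=\Adv(T')+1/p$.
We begin with the usual self-reduction for the Diffie--Hellman problem \citep{naor2004}.

\begin{lemma}\label{lem:ddh}
Let a test choose a subspace $U\subseteq\F_p^d$, together with a basis, and let $b,b'\in U$ and $\alpha\in\F_p$ be independent and uniform.
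If the test runs in time $T+\mathrm{poly}(n,d,\lambda)$, then for $i=1,2$ it distinguishes $([b]_i,[\alpha b]_i)$ from $([b]_i,[b']_i)$ with advantage at most $\nu$.
\end{lemma}
\begin{proof}
Given $([\alpha]_i,[\beta]_i,[\gamma]_i)$, draw $u,u'\in U$ uniformly and form $([u+\beta u']_i,[\alpha u+\gamma u']_i)$.
If $\gamma=\alpha\beta$, this pair has the first distribution.
If $\gamma\ne\alpha\beta$, the map from $(u,u')$ is a bijection of $U^2$, so the pair has the second distribution.
A uniform $\gamma$ equals $\alpha\beta$ with probability $1/p$.
\end{proof}

Let $N$ be the number of output coordinates that are elements $[y]_1$ of $\G_1^d$ with $\langle y-c,v\rangle=0$, where $c$ and $v$ belong to the corresponding input.
Define the integer
\[
Z=N(d-1)\lambda-n-\ell(M).
\]
It can be computed from the inputs by running the simulator and applying the pairing.
We will run the simulator on inputs outside the support of the source.
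If it exceeds time $T$ on such an input, we stop it and set $N=0$ and $M$ empty.
Fix an integer $u\ge1$.
We bound $\Pr[Z\ge u]$ by changing the input distribution in three stages.

\paragraph{Reducing the Rank.}
First, in each coordinate, draw the columns of $B$ independently and uniformly from $v^\perp$.
They fail to form a basis with probability at most $\sum_{i\ge1}p^{-i}\le2/p$, and otherwise have the original distribution.
This changes $\Pr[Z\ge u]$ by at most $2n/p$.

Second, call the first column $a$ and replace the other columns, one at a time, by independent uniform multiples of $a$.
Each replacement is an instance of Lemma~\ref{lem:ddh} in $\G_1$.
The test chooses $v$ and $c$, takes $U=v^\perp$, and uses its challenge as the first column and the column being replaced.
It generates all remaining columns and coordinates itself.
The total change is at most $n(d-2)\nu$.

Third, reverse the order of sampling: draw $a$ uniformly from $\F_p^d\setminus\{0\}$, and then $v$ uniformly from $a^\perp$.
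Both before and after this change, $(a,v)$ is uniform on orthogonal pairs of nonzero vectors, apart from an event of probability $p^{-(d-1)}$.
The change is at most $2n/p$.
We work in this final experiment for the next two steps.

\paragraph{Supported Outputs Lie on Lines.}
Call an output coordinate $[y]_1$ \emph{forged} if
\[
\langle y-c,v\rangle=0\quad\text{and}\quad y-c\notin\spn(a).
\]
For a fixed coordinate, apply Lemma~\ref{lem:ddh} in $\G_2$ as follows.
The test chooses $a$, $c$ and the multipliers defining $B$, and takes $U=a^\perp$.
It receives $([v]_2,[v']_2)$, uses $[v]_2$ to complete that input, generates the other inputs, and runs the simulator.
It accepts if the coordinate is forged and $\langle y-c,v'\rangle=0$.
The inner products are tested with the pairing.
Membership of $y-c$ in $\spn(a)$ is tested in $\G_1$ by applying a known basis of $a^\perp$.

If $v'=\alpha v$, the acceptance probability equals the probability of a forgery.
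If $v'$ is independent and uniform in $a^\perp$, it is at most $1/p$, because a vector outside $\spn(a)$ defines a nonzero linear functional on $a^\perp$.
Hence some coordinate is forged with probability at most $n(\nu+1/p)$.

\paragraph{Short Messages Miss the Lines.}
Fix the vectors $a$ and all randomness available to the decoder.
Each message now determines at most one output, and the shifts $c$ remain independent and uniform.
For a fixed message and a set $S$ of coordinates, the probability that $y\in c+\spn(a)$ in every coordinate of $S$ is at most
\[
p^{-(d-1)|S|}\le2^{-|S|(d-1)\lambda}.
\]
If $Z\ge u$ and no coordinate is forged, this event occurs for some $S$ and some message of length at most $|S|(d-1)\lambda-n-u$.
For each $S$ there are at most $2^{|S|(d-1)\lambda-n-u+1}$ such messages.
A union bound over the messages and the $2^n$ sets $S$ gives probability at most $2^{1-u}$.

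\paragraph{Combining the Bounds.}
Returning to the original source, we have shown that
\[
\Pr[Z\ge u]\le2^{1-u}+\frac{4n}p+n(d-2)\nu+n\Bigl(\nu+\frac1p\Bigr)\le2^{1-u}+n(d+4)\nu.
\]
Since $Z\le nd\lambda$, summing over $u=1,\dots,nd\lambda$ gives $\E Z\le2+n^2d(d+4)\lambda\nu$.
Substituting the definition of $Z$ and the hypothesis $\E N\ge(1-\eta)n$ proves \eqref{eq:explicit}.
Under SXDH and with polynomial parameters, the last term of \eqref{eq:explicit} tends to zero, which proves the final claim. \qed

\end{document}
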